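# Efficient goodness-of-fit testing for general network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network models attach an unobserved position to each node and make the link probability a smooth function of two positions. Goodness-of-fit tests with a known null distribution are available for the low-rank members of this family, and they rely on estimators designed for the model at hand. We construct a single statistic that is asymptotically standard normal under every smooth model with identifiable positions. The kernel, the positions and the latent dimension are unknown, the probability matrix may have full rank, and the average degree may diverge arbitrarily slowly. For every such model, the resulting test has exact asymptotic size and the minimax separation rate in spectral norm. Against a hidden bisection it attains the Neyman–Pearson power of an oracle who knows all the null link probabilities. For $s$-smooth kernels on an $r$-dimensional space and average degree $d$, this adaptation is possible if and only if $s>1$ and $d=o(n^{2s/r})$. We also estimate the latent dimension under an unknown kernel, counting weak dimensions down to the sharp detection threshold.

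**Key words:** Goodness-of-fit; Latent space model; Model selection; Network data; Power envelope; Signed cycles

## 1 Introduction

An undirected network on $n$ nodes is described by a symmetric binary adjacency matrix $A$. A network model with independent edges is a set of candidates for $P=\mathbb E A$. The $\beta$-model, the stochastic block model (SBM), the degree-corrected mixed membership (DCMM) model and the latent space model all have at least one unknown parameter per node. Testing their fit from one network is therefore a problem with a diverging number of nuisance parameters.

Most existing theory concerns low-rank models. Bickel and Sarkar (2016) and Lei (2016) used the extreme eigenvalues of a residual matrix under the SBM, and Dong et al. (2020) and Wu and Hu (2024) used its cubic trace. Jin et al. (2021) showed that signed polygons attain the optimal rate under a rank-one null. The closest result to ours is due to Jin et al. (2025), who obtained standard normal limits and optimality results for four block models, including the DCMM model. Their analysis needs a fitted matrix that is an explicit function of $A$. Ding (2026) treats parametric models with observed covariates in dense networks. Under the Erdős–Rényi null, Banerjee and Ma (2017) attained the exact Neyman–Pearson power against a planted bisection. We know of no such result when the null contains an unknown kernel and unknown positions.

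Fu, Hu and Keita (2024) asked for one test that serves general network models. They proposed the cubic trace of the standardized residual matrix, with an arbitrary accurate estimate of $P$ plugged in. Their argument treats the estimation error as independent of the noise. It also needs a trace condition that they check only numerically for the $\beta$-model, and it gives no result on power. They leave the estimation of the latent dimension as an open problem.

In this article we carry out that program without fitting the candidate model. We group the nodes into small cells of nearly identical nodes, remove a few directions from each cell, and count cycles in what remains. There are four contributions.

1. The cycle counts are asymptotically equal to those computed from the true residual $A-P$ (Theorem 1).
2. For every model in the smooth class, the test has exact size, the minimax separation rate, and the power of the oracle likelihood ratio test against a hidden bisection (Theorem 2).
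3. The smoothness condition is necessary. Without it, every valid test can be powerless against an alternative that the oracle detects consistently (Theorem 3).
4. The latent dimension can be estimated under an unknown kernel, with a sharp threshold for weak dimensions (Theorem 4).

Several ingredients have earlier sources. Freeman and Weidner (2023), building on Bonhomme et al. (2022), observed in panel regression that two-way differencing within estimated groups leaves only a second-order error. We extend this device to every order, using polynomials in noisy coordinates, and apply it to sparse networks. The description of likelihood ratios by cycles goes back to Aizenman et al. (1987) and Janson (1995). It was developed for block models by Mossel et al. (2015) and Banerjee (2018), and our bound on the oracle power follows their method.

Section 2 describes the models, the test and the main results. Section 3 treats the latent dimension, and Section 4 discusses limitations. The proofs are in the Appendix. The article is theoretical and contains no numerical study.

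## 2 Model and methods

### 2.1 Network models

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and "whp" for "with probability tending to one". The constants $c,C>0$ do not depend on $n$. The standard normal distribution function is $\Phi$, and $c_\alpha=\Phi^{-1}(1-\alpha)$. The $C^s$ norm bounds all derivatives of order less than $s$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the derivatives of order $\lceil s\rceil-1$. Thus $s=1$ means Lipschitz.

The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}$, and $A_{ii}=p_{ii}=0$. Let $\rho=\rho_n\in(0,1]$ measure sparsity. Throughout, $d=n\rho\to\infty$. Put
$$v_{ij}=p_{ij}(1-p_{ij}),\qquad V=(v_{ij}),\qquad \nu=\|V\|,\qquad \tau_k=\operatorname{tr}(V^k)/\nu^k .$$
Fix $s>0$, $L\ge1$ and a compact convex set $\mathcal X\subset\mathbb R^r$ with nonempty interior. Let $\mathcal P_n$ be the class of probability matrices satisfying the following assumption.

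**Assumption 1.** *There are a symmetric kernel $\kappa$ and positions $x_1,\dots,x_n\in\mathcal X$ such that $p_{ij}=\rho\kappa(x_i,x_j)$ for $i\ne j$, and*

*(i) $\|\kappa\|_{C^s(\mathcal X^2)}\le L$;*

*(ii) $n^{-1}\sum_j\{\kappa(x,x_j)-\kappa(x',x_j)\}^2\ge L^{-2}|x-x'|^2$ for all $x,x'\in\mathcal X$;*

*(iii) $\operatorname{tr}(V^3)\ge d^3/L$.*

Condition (ii) says that different positions have different connection profiles. Since $\|V\|_F\le Ld$, condition (iii) gives
$$d/L^3\le\nu\le Ld,\qquad 0\le\tau_k\le L^8\ \ (k\ge2),\qquad \tau_3\ge L^{-4},\qquad \tau_{2k}\ge1. \tag{2.1}$$
The kernel and the positions may change with $n$. Our results hold for every sequence $P\in\mathcal P_n$, and hence uniformly over the class. In the next two examples, (iii) holds whenever $c\rho\le p_{ij}\le1-c$.

***Low-rank models.*** Take $\kappa(x,y)=x^\top By$, where the singular values of $B$ and of $n^{-1}\sum_jx_jx_j^\top$ are bounded above and below. This covers well-conditioned SBMs, their degree-corrected and mixed membership versions, and generalized random dot product graphs. Pure nodes are not needed.

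***Models with a link function.*** Let $F$ be smooth and possibly unknown, with $|F'|$ bounded below. The kernel $F(x+y)$ with $F(t)=e^t/(1+\rho e^t)$ gives the $\beta$-model. The kernels $F(x^\top y)$ and $F(|x-y|^2)$ give latent space models in the sense of Hoff et al. (2002). They satisfy (ii) by the mean value theorem when the empirical covariance of the positions is bounded below. These models typically have full rank.

***Hidden factors.*** Let $u_1,\dots,u_n\in\mathbb R^q$ be i.i.d. from a fixed bounded distribution with mean zero and identity covariance, and fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Given $u$, generate the network from the matrix $P^u$ with entries
$$p^u_{ij}=p_{ij}+\nu^{-1/2}\,v_{ij}\,u_i^\top\Lambda u_j . \tag{2.2}$$
These lie in $[0,1]$ for large $n$. To first order, (2.2) adds $q$ weak latent dimensions to the log-odds. We write $\mathbb P_{P,\Lambda}$ for the resulting law, so that $\Lambda=0$ is the null. When $q=1$ and the $u_i$ are uniform signs, we call (2.2) a *hidden bisection* of strength $\lambda$. For an Erdős–Rényi matrix $P$, it is the planted bisection model, and $|\lambda|=1$ is the Kesten–Stigum threshold.

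### 2.2 A cycle-based statistic

**Assumption 2.** *$s>1$ and $d=o(n^{2s/r})$.*

This holds at every density if $s>\max(1,r/2)$. Choose integers $\omega=\omega_n$, and put $m=8^\omega$, so that
$$\omega\to\infty,\qquad \omega=o(\log d),\qquad d\,(m/n)^{2s/r}\to0. \tag{2.3}$$
Assumption 2 makes this possible. If $d\le n^\gamma$ for some $\gamma<2s/r$, then $\omega=\lceil\log\log d\rceil$ works, and no knowledge of $r$ or $s$ is needed.

Given a partition of the nodes into cells, define for $k\ge3$
$$\operatorname{cyc}_k(B)=\sum B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1},$$
where $i_1,\dots,i_k$ range over nodes in $k$ distinct cells. Let $\operatorname{cyc}^*_k(B)$ be the same sum over all tuples of distinct nodes.

**Algorithm 1.** Ties are broken by index.

1. *Landmarks.* Draw a uniform subset $S$ of $n_0=\lceil n/\omega\rceil$ nodes, and let $U$ be its complement. In $A_{SS}$, delete the edges at nodes with more than $d$ neighbours in $S$. Take the best approximation of rank $\lfloor\sqrt d\rfloor$ and truncate its entries to $[0,1]$, obtaining $\hat P$. Put $\hat V=(n/n_0)(\hat p_{ll'}(1-\hat p_{ll'}))$, and define $\hat\nu$ and $\hat\tau_k$ from $\hat V$.
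2. *Groups.* Draw $\omega$ centres independently and uniformly from $S$. Assign each landmark to the centre whose row of $\hat P$ is nearest to its own. Discard the groups with fewer than $n_0/\omega^2$ members.
3. *Coordinates.* Give $\mathbb R^S$ the norm $|f|^2=n_0^{-1}\sum_lf_l^2$. Let $\mathcal H$ be the span of the indicators of the remaining groups, and let $Q$ be the orthogonal projection onto $\mathcal H$. For $i\in U$ put $z_i=QA_{Si}/\rho$.
4. *Cells.* Select $N=\lceil n/m\rceil$ nodes of $U$ in turn, each with $z_i$ farthest from those already selected. Assign every node of $U$ to the nearest selected node. Split these classes into at most $2N$ cells, each of size at most $m$.
5. *Projection.* For a cell $a$, let $\Pi_a$ be the orthogonal projection on $\mathbb R^a$ whose null space consists of the vectors $(g(z_i))_{i\in a}$, where $g$ is a polynomial on $\mathcal H$ of degree at most $\omega$. Put $\Pi=\bigoplus_a\Pi_a$.
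6. *Output.* Return $Z_k=\hat\nu^{-k/2}\operatorname{cyc}_k(\Pi A_{UU}\Pi)$.

For fixed $k$, the algorithm runs in polynomial time. For $k=3$, the cycle sum is the cubic trace of $\Pi A_{UU}\Pi$ after its diagonal blocks are deleted.

On a pair of cells, the Taylor polynomial of $\kappa$ is a sum of products $f(x_i)g(x_j)$. The projection removes each factor up to the error in $z_i$, and projecting on both sides multiplies the two errors. Only $o(n)$ directions are removed, so the noise and the hidden factors survive almost intact.

**Theorem 1.** *Let Assumptions 1 and 2 and (2.3) hold. Under $\mathbb P_{P,\Lambda}$, for each fixed $k\ge3$, we have $\hat\tau_k=\tau_k+o_p(1)$ and*
$$Z_k=\nu^{-k/2}\operatorname{cyc}_k^*(A-P^u)+\tau_k\operatorname{tr}(\Lambda^k)+o_p(1). \tag{2.4}$$
*Along any subsequence on which the $\tau_k$ converge, finitely many of the $Z_k$ converge jointly to independent $N(\tau_k\operatorname{tr}\Lambda^k,\,2k\tau_k)$ variables. In particular, under every $P\in\mathcal P_n$,*
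$$Z_3/\sqrt{6\hat\tau_3}\rightsquigarrow N(0,1).$$

**Remark 1.** The proof needs $d$ only up to a constant factor, so one may use the observed average degree rounded to a power of two. Whp this takes one of boundedly many deterministic values. Expansion (2.4) holds for each of them, with the same leading terms.

For $\lambda\ne0$ and $K\ge3$, define
$$\sigma_K^2(\lambda)=\sum_{k=3}^K\frac{\lambda^{2k}\tau_k}{2k},\qquad T_n=\frac1{\hat\sigma_K(\lambda)}\sum_{k=3}^K\frac{\lambda^kZ_k}{2k},$$
where $\hat\sigma_K$ uses $\hat\tau_k$. By (2.1), $\sigma_\infty(\lambda)$ is finite exactly when $|\lambda|<1$.

Let $\mathcal M_n\subset\mathcal P_n$ be any nonempty candidate model, possibly $\mathcal P_n$ itself. Let $A^\circ$ be $A$ with the edges at nodes of degree above $4Ld$ deleted. Write $\operatorname{dist}$ for distance in spectral norm, and put $C_1=C_0\sqrt{2L}$, with $C_0$ the absolute constant in (5.1). We test $H_0:P\in\mathcal M_n$ by the rule
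$$\text{reject }H_0\quad\text{if}\quad T_n>c_\alpha\quad\text{or}\quad\operatorname{dist}(A^\circ,\mathcal M_n)>C_1\sqrt d. \tag{2.5}$$
The second clause is a standard check for gross misspecification, and it uses none of the level asymptotically. Let $\mathcal A_n(b)$ be the set of all probability matrices $P^*$ with entries at most $2L\rho$ and $\operatorname{dist}(P^*,\mathcal M_n)>b\sqrt d$.

**Theorem 2.** *Let Assumption 2 and (2.3) hold, and fix $\alpha\in(0,1)$.*

*(i) The rejection probability of (2.5) tends to $\alpha$, uniformly over $\mathcal M_n$.*

*(ii) Its power tends to one uniformly over $\mathcal A_n(2C_1)$. Conversely, for every $\alpha'>\alpha$ there is $b>0$ such that every test of asymptotic level $\alpha$ has minimum power at most $\alpha'+o(1)$ over $\mathcal A_n(b)$.*

*(iii) For every $P\in\mathcal M_n$, the power of (2.5) against a hidden bisection of strength $\lambda$ is at least $\Phi(\sigma_K(\lambda)-c_\alpha)-o(1)$. Every test with asymptotic level $\alpha$ at $P$, even one that uses $P$, has power at most*
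$$\Phi(\sigma_\infty(\lambda)-c_\alpha)+o(1).$$

**Remark 2.** By (2.1), a fixed $K$ brings the two bounds in (iii) within any given tolerance, uniformly in $P$. Letting $K$ grow slowly enough closes the gap. Thus ignorance of the kernel and of the $nr$ coordinates costs no asymptotic power. The power tends to one for $|\lambda|\ge1$, and no test achieves this for $|\lambda|<1$.

The next theorem shows that Assumption 2 cannot be weakened. If that assumption fails, one of the two cases below occurs along a subsequence.

**Theorem 3.** *Let $\mathcal X=[-1,1]^r$ and fix any $\lambda\ne0$. Suppose that $s\le1$, or that $s>1$ and $d\ge cn^{2s/r}$. For all sufficiently large $L$, there is $P\in\mathcal P_n$ whose hidden bisection $P^u$ of strength $\lambda$ belongs to $\mathcal P_n$ whp. Hence every test of asymptotic level $\alpha$ over $\mathcal P_n$ has power at most $\alpha+o(1)$ against it. A test that uses $P$ still has power $\Phi(\sigma_K(\lambda)-c_\alpha)+o(1)$, for any fixed $K$.*

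## 3 Model selection in latent space models

Under (2.2), a node has $r$ strong coordinates and $q$ weak ones. The rank of $P^u$ does not reveal either number when the kernel is nonlinear. We estimate both from Algorithm 1.

For $r$ we use the correlation integral of Grassberger and Procaccia (1983). Let $F_n$ be the fraction of pairs $(i,j)\in U^2$ with $|z_i-z_j|\le1/\omega$. Let $\hat r$ be the integer nearest to $-\log F_n/\log\omega$. The positions must actually occupy $r$ dimensions, so we require
$$n^{-2}\,\#\{(i,j):|x_i-x_j|\le t\}\le Ct^r\qquad\text{for all }t\ge1/\omega. \tag{3.1}$$
This holds whp for i.i.d. positions with a bounded density.

For $q$ we treat the cycle counts as noisy power sums of the $\lambda_t$. The construction is inspired by the use of the reverse characteristic polynomial in Bordenave et al. (2022). Let $\hat G_K(w)$ be the Taylor polynomial of degree $K$ of
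$$\exp\Big\{-\sum_{k=2}^K\frac{Z_{2k}}{k\,\hat\tau_{2k}}\,w^k\Big\}.$$
For $\delta>0$, let $\hat q$ be the number of its complex zeros in $|w|<1/(1+\delta)$, counted with multiplicity.

**Theorem 4.** *Assume the conditions of Theorem 1 and (3.1), and suppose that no $\lambda_t^2$ equals $1+\delta$. Then $\hat r=r$ whp, and*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \mathbb P_{P,\Lambda}\big(\hat q=\#\{t:\lambda_t^2>1+\delta\}\big)=1 .$$
*For $0<|\lambda|<1$, no estimator of $q$ is consistent under both $P$ and its hidden bisection of strength $\lambda$, even if $P$ is known.*

Consequently, if every $|\lambda_t|>1$, then $\hat r+\hat q$ is consistent for $r+q$ when $\delta$ is small and $K$ grows slowly enough. The constant one cannot be lowered.

## 4 Conclusion

One statistic is asymptotically pivotal for all smooth latent position models with identifiable positions, and it loses no power against a hidden bisection. Assumption 2 marks the exact boundary of this phenomenon.

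The results have limitations. Assumption 1 keeps $L$ fixed, so it excludes unbounded degree heterogeneity and null models with weakly separated communities. Jin et al. (2025) allow both within the block family. It also excludes kernels with a kink, such as $F(|x-y|)$ with $F'(0)\ne0$. Theorem 2(ii) is sharp in rate only, and the distance in (2.5) may be hard to compute for some models. Finally, the tuning in Algorithm 1 was chosen to simplify the proofs, and a version for networks of moderate size needs further work.

## 5 Appendix

### 5.1 Results from random matrix theory

**Lemma 1** (Le et al., 2017, Theorem 2.1). *Let $B$ be the adjacency matrix of a graph on $n$ nodes with independent edges, and put $b_0=n\max_{ij}\mathbb EB_{ij}$. With probability at least $1-1/n$, the following holds. If the edges at any set of at most $10n/b_0$ nodes are deleted, and the resulting matrix $B^\circ$ has maximal degree $b'$, then $\|B^\circ-\mathbb EB\|\le C(\sqrt{b_0}+\sqrt{b'})$ for an absolute constant $C$.*

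Suppose that $b\ge b_0$ and $b\to\infty$. By the Chernoff and Markov inequalities, whp at most $10n/b$ nodes have degree above $2b$. Deleting their edges gives, whp,
$$\|B^\circ-\mathbb EB\|\le C_0\sqrt b. \tag{5.1}$$

**Lemma 2.** *Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and independent centred entries above the diagonal. Suppose that $W_{ij}=\mathbb EX_{ij}^2\le C/n$ and $|X_{ij}|\le\eta_n\to0$.*

*(a) If $\operatorname{tr}(W^k)\to\tau_k$ for all $k\ge3$, then the variables $\operatorname{cyc}_k^*(X)$ converge jointly to independent $N(0,2k\tau_k)$ variables.*

*(b) Let the cells have size at most $m=o(n)$. Let $\Pi$ be a deterministic orthogonal projection that is block diagonal over the cells, with $\operatorname{tr}\Pi=n-o(n)$. Let $M=\Pi M\Pi$ be deterministic and symmetric, with $\|M\|_F\le C$. Then*
$$\operatorname{cyc}_k(\Pi X\Pi+M)-\operatorname{cyc}^*_k(X)-\operatorname{cyc}_k(M)\to0\quad\text{in }L^2 .$$

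*Proof.* (a) A joint moment is a sum over tuples of cycles. A tuple contributes only if every edge of its union is used at least twice. An edge used $j$ times contributes at most $Cn^{-1}\eta_n^{j-2}$. The union has minimum degree at least two. It therefore has at least as many edges as nodes, with equality only for a disjoint union of cycles.

Hence all patterns are negligible except disjoint unions of cycles, each used exactly twice. Dropping the disjointness requirement costs $O(1/n)$. A cycle of length $k$ has $2k$ parametrizations, so the limit is Wick's formula with the stated covariances.

(b) Let the coefficients $f(i_1,j_1,\dots,i_t,j_t)$ vanish unless the $t$ unordered pairs $\{i_b,j_b\}$ are distinct. Different monomials are orthogonal, and at most $2^tt!$ tuples give the same monomial. Therefore
$$\mathbb E\Big(\sum f\prod_{b=1}^tX_{i_bj_b}\Big)^2\le Cn^{-t}\sum f^2. \tag{5.2}$$
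Write $\operatorname{cyc}_k(B)=\sum\operatorname{tr}(B_{a_1a_2}\cdots B_{a_ka_1})$, summing over distinct cells. Expand this for $B=\Pi X\Pi+M$. The pairs of consecutive cells are distinct, so (5.2) applies to every term. The term with no factor $X$ is $\operatorname{cyc}_k(M)$.

Consider a term with $t$ factors $X$, where $0<t<k$. Its coefficient is bounded in absolute value by $\prod_bD_b(j_b,i_{b+1})$, with $i_{t+1}=i_1$. Here $D_b=|\Pi|$ if no factor $M$ separates the two factors $X$, and $D_b=|M|^g$ if $g\ge1$ factors do. Absolute values are taken entrywise. We have $\||\Pi|\|_F^2\le n$ and $\||M|^g\|_F\le C$. At least one $D_b$ is of the second kind, so the term has second moment $O(1/n)$.

For $t=k$, the coefficient is $\prod_b\Pi_{j_bi_{b+1}}$, restricted to distinct cells. Replacing $\Pi$ by $I$ gives $\operatorname{cyc}_k(X)$. The sum of squared changes in the coefficients is at most
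$$\|\Pi^{\otimes k}-I\|_F^2=n^k-(\operatorname{tr}\Pi)^k=o(n^k).$$
Finally, $\operatorname{cyc}_k(X)$ and $\operatorname{cyc}_k^*(X)$ differ by $O(mn^{k-1})$ tuples. Both differences are negligible by (5.2). ∎

### 5.2 Removing the kernel

Let $\Omega=(\rho\kappa(x_i,x_j))$, including the diagonal. The next lemma is deterministic. Its constants do not depend on the dimension of the space in which $\varphi$ takes values.

**Lemma 3.** *Let $s>1$, and let $\varphi$ map $\mathcal X$ into a Euclidean space, with $\|\varphi\|_{C^s}\le C$ and $|\varphi(x)-\varphi(x')|\ge c|x-x'|$. Let $z_i=\varphi(x_i)+e_i$. Consider disjoint cells on each of which the $z_i$ have diameter at most $h$.*

*There is an integer $\ell=\ell(s)$, and for each cell $a$ there are at most $C$ polynomials $g_{a\beta}$ of degree at most $\ell$, with the following property. For any orthogonal projections $\Pi_a$ on $\mathbb R^a$,*
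$$\sum_{a,b}\|\Pi_a\Omega_{ab}\Pi_b\|_F^2\le Cd^2\{B_1+(B_1+B_2)^2\},$$
*where, with $i$ ranging over the nodes in the cells,*
$$B_1=\frac1n\sum_i(h+|e_i|)^{2s},\qquad B_2=\frac1n\sum_i(|e_i|^2+|e_i|^{2\ell})+\frac1n\sum_{a,\beta}\big|\Pi_a(g_{a\beta}(z_i))_{i\in a}\big|^2 .$$
*Each $g_{a\beta}$ is a polynomial with bounded coefficients in $r$ linear forms of bounded norm.*

*Proof.* Fix $i_0\in a$, and let $\xi_a\in\mathcal X$ minimize $|\varphi(\xi)-z_{i_0}|$. For $i\in a$, both $\varphi(x_i)$ and $\varphi(\xi_a)$ lie within $h+|e_i|$ of $z_{i_0}$. Hence
$$|x_i-\xi_a|\le C(h+|e_i|). \tag{5.3}$$

We next invert $\varphi$ approximately by a polynomial. The lower Lipschitz bound shows that $D\varphi(\xi_a)$ has a left inverse $\Gamma$ of norm at most $1/c$. At boundary points this follows by continuity. With $t=x-\xi_a$, Taylor's formula gives
$$y:=\Gamma\{\varphi(x)-\varphi(\xi_a)\}=t+R(t)+O(|t|^s),$$
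where $R$ is a polynomial map with bounded coefficients and no terms of degree below two.

Define $G_1(y)=y$ and $G_{j+1}(y)=y-R(G_j(y))$. On bounded sets, $|R(t)-R(t')|\le C(|t|+|t'|)|t-t'|$. Induction then gives $G_j(y)=t+O(|t|^{\min(j+1,s)})$ for all $x\in\mathcal X$. For multi-indices $|\beta|<s$, put
$$g_{a\beta}(z)=\big[G_{\lceil s\rceil}\big(\Gamma\{z-\varphi(\xi_a)\}\big)\big]^\beta,\qquad t_{a\beta}=\big((x_i-\xi_a)^\beta\big)_{i\in a},$$
and let $\ell$ bound the degrees of the $g_{a\beta}$. Then
$$|(x_i-\xi_a)^\beta-g_{a\beta}(z_i)|\le C(|x_i-\xi_a|^s+|e_i|+|e_i|^\ell).$$
With (5.3), this yields $\sum_{a,\beta}|\Pi_at_{a\beta}|^2\le Cn(B_1+B_2)$.

Finally, expand $\kappa$ at $(\xi_a,\xi_b)$. The block $\Omega_{ab}/\rho$ is a linear combination, with bounded coefficients, of the matrices $t_{a\beta}t_{b\gamma}^\top$, plus a remainder. The remainder has entries $O(|x_i-\xi_a|^s+|x_j-\xi_b|^s)$. Therefore
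$$\rho^{-2}\sum_{a,b}\|\Pi_a\Omega_{ab}\Pi_b\|_F^2\le C\Big(\sum_{a,\beta}|\Pi_at_{a\beta}|^2\Big)^2+Cn^2B_1 .\qquad∎$$

We now check that Algorithm 1 supplies such coordinates. Put
$$k_x=(\kappa(x,x_l))_{l\in S},\qquad \varphi(x)=Qk_x,\qquad e_i=z_i-\varphi(x_i),\qquad \varepsilon=(\omega^3/d)^{1/2}.$$

**Lemma 4.** *Assume the conditions of Theorem 1. Let the network be generated from $P^*$, where $|p^*_{ij}-p_{ij}|\le C\rho/\sqrt d$. Uniformly in $P^*$:*

*(a) $\hat\nu/\nu\to1$ and $\hat\tau_k-\tau_k\to0$ in probability;*

*(b) $\|\varphi\|_{C^s}\le C$, and whp $|\varphi(x)-\varphi(x')|\ge|x-x'|/(3L)$ for all $x,x'$;*

*(c) $\mathbb E\sum_{i\in U}|e_i|^t\le C_tn\varepsilon^t$ for each fixed $t\ge2$;*

*(d) whp the $z_i$ have diameter at most $C(N^{-1/r}+m\varepsilon)$ on every cell.*

*Proof.* (a) Put $J=\lfloor\sqrt d\rfloor$. Rounding the positions to a net of at most $J$ points gives a matrix $B$ of rank at most $J$ with
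$$\|P^*_{SS}-B\|_F\le Cn_0\rho\,(J^{-1/r}+d^{-1/2}+n_0^{-1/2}).$$
Let $A'$ be the trimmed landmark matrix. By (5.1) with $b=d/2$, whp $\|A'-P^*_{SS}\|\le C\sqrt d$. The best rank-$J$ approximation $\tilde P$ of $A'$ satisfies $\|A'-\tilde P\|_F\le\|A'-B\|_F$, and so
$$\|\tilde P-B\|_F^2\le2\langle A'-B,\tilde P-B\rangle\le2\big(\sqrt{2J}\,\|A'-P^*_{SS}\|+\|P^*_{SS}-B\|_F\big)\|\tilde P-B\|_F .$$
Truncation does not increase the distance to $P^*_{SS}$, and $n_0\ge n_0\rho\ge d/\omega$. Hence, whp,
$$\|\hat P-P_{SS}\|_F+\|\hat P-\Omega_{SS}\|_F\le n_0\rho\,d^{-1/(5r)}. \tag{5.4}$$

It follows that $\|\hat V-(n/n_0)V_{SS}\|_F=o_p(d)$, and both matrices have Frobenius norm $O(d)$ whp. The quantity $d^{-k}\operatorname{tr}\{(nV_{SS}/n_0)^k\}$ is the average over $S^k$ of a bounded function. By Chebyshev's inequality, it differs by $o_p(1)$ from the average over all $k$-tuples of nodes. Thus $\operatorname{tr}\hat V^k=\operatorname{tr}V^k+o_p(d^k)$.

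For even $k$, we have $\nu^k\le\operatorname{tr}V^k\le\nu^{k-2}\|V\|_F^2$, and likewise for $\hat V$. Taking $k$ large gives $\hat\nu/\nu\to1$, and (a) follows.

(b) The upper bound holds because $Q$ is a contraction. For $x\ne x'$ and $e=(x-x')/|x-x'|$, consider
$$f(y)=\frac{\kappa(x,y)-\kappa(x',y)}{|x-x'|}=\int_0^1e^\top\nabla_1\kappa(x'+t(x-x'),y)\,dt. \tag{5.5}$$
Since $s>1$, these functions are uniformly bounded and uniformly Hölder. They therefore lie in a fixed compact subset of $C(\mathcal X)$. A finite net and Chebyshev's inequality transfer Assumption 1(ii) to the random set $S$: whp $|k_x-k_{x'}|\ge|x-x'|/(2L)$ for all $x,x'$.

Work on this event and on (5.4), and put $\delta_l=|\hat P_{Sl}/\rho-k_{x_l}|$. Let $c(l)$ be the centre assigned to $l$, and let $c'(l)$ be the centre whose position is nearest to $x_l$. The assignment rule and the triangle inequality give
$$|x_l-x_{c(l)}|\le C\Big(|x_l-x_{c'(l)}|+\delta_l+\max_{\text{centres }l'}\delta_{l'}\Big).$$
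By (5.4), the average of $\delta_l$ is at most $d^{-1/(5r)}$. The maximum over the centres has expectation at most $\omega d^{-1/(5r)}\to0$.

Partition $\mathcal X$ into at most $\sqrt\omega$ pieces of vanishing diameter. A piece containing a fraction $w$ of the landmarks receives no centre with probability $(1-w)^\omega$, and $w(1-w)^\omega\le1/\omega$. So the expected fraction of landmarks whose piece has no centre is at most $\omega^{-1/2}$. We conclude that $n_0^{-1}\sum_l|x_l-x_{c(l)}|=o_p(1)$.

The discarded groups contain at most a fraction $1/\omega$ of $S$. The vector equal to $f(x_{c(l)})$ on the remaining groups, and to zero elsewhere, lies in $\mathcal H$. Hence $(f(x_l))_{l\in S}$ is within $o_p(1)$ of $\mathcal H$, uniformly over the functions (5.5). This proves (b).

(c) Condition on $S$, $A_{SS}$ and the centres. Each remaining group $G$ has $|G|\rho\ge\varepsilon^{-2}\ge1$. By Rosenthal's inequality, the average of $(A_{il}-p^*_{il})/\rho$ over $l\in G$ has $t$-th absolute moment at most $C_t\varepsilon^t$. Replacing $p^*$ by $p$ changes this average by $O(d^{-1/2})$. Now $|e_i|^2$ is a weighted sum of the squared group averages, with total weight at most one. Jensen's inequality gives (c).

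(d) Let $h$ be the largest distance from a point $z_i$ to its nearest selected point. By the selection rule, the $N$ selected points are pairwise at least $h$ apart. By (c), the expected number of nodes with $|e_i|>m\varepsilon$ is at most $Cn/m^2=o(N)$.

So whp at least $N/2$ selected nodes have $|e_i|\le m\varepsilon$. Two of them have positions within $CN^{-1/r}$ of each other. This gives $h\le CN^{-1/r}+2m\varepsilon$, and every cell has diameter at most $2h$. ∎

### 5.3 Proof of Theorem 1

Lemma 4 applies conditionally on $u$, with $P^*=P^u$. Since $\dim\mathcal H\le\omega$, the polynomials in Step 5 form a space of dimension at most $\binom{2\omega}{\omega}\le4^\omega$. Therefore
$$\operatorname{tr}(I-\Pi)\le2N4^\omega=o(n). \tag{5.6}$$

*The kernel is removed.* For large $n$ we have $\omega\ge\ell$, so $\Pi_a$ annihilates every vector $(g_{a\beta}(z_i))_{i\in a}$. By Lemma 4,
$$B_1=O_p\big((m/n)^{2s/r}+(m\varepsilon)^{2s}\big),\qquad B_2=O_p(\varepsilon^2).$$
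Here $m\varepsilon=d^{-1/2+o(1)}$ and $s>1$. Together with (2.3), this gives $B_1+(B_1+B_2)^2=o_p(1/d)$. Lemma 3 yields
$$\sum_{a\ne b}\|\Pi_aP_{ab}\Pi_b\|_F^2=o_p(d). \tag{5.7}$$

*The hidden factors are retained.* Put $H=(P^u-P)/\sqrt\nu$. Its entries $v_{ij}u_i^\top\Lambda u_j/\nu$ are $O(1/n)$. The projection depends on $u$ through the data, so we must show that it learns little about $u$.

Let $\mathcal T$ be generated by $S$, the centres, $u_S$, and all edges with an endpoint in $S$. Then $\Pi$ is $\mathcal T$-measurable. Given $S$ and $u_S$, the pairs $(u_i,A_{Si})$, $i\in U$, are independent of each other and of $A_{SS}$ and the centres. Hence the $u_i$, $i\in U$, are independent given $\mathcal T$. Write $\mu_i=\mathbb E(u_i\mid\mathcal T)$.

Given $S$ and $u_S$, let $f_y$ be the mass function of $A_{Si}$ when $u_i=y$. Then $f_0$ is its mass function under $P$, and
$$1+\chi^2(f_y,f_0)=\prod_{l\in S}\{1+v_{il}(y^\top\Lambda u_l)^2/\nu\}\le e^{C/\omega}.$$
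Let $\pi$ be the law of $u_i$. It has mean zero, so Bayes' formula gives
$$\mathbb E\big(|\mu_i|\mid S,u_S\big)=\Big\|\int y\,(f_y-f_0)\,\pi(dy)\Big\|_1\le C\omega^{-1/2}.$$

Column $j$ of $H_{UU}$ is a combination, with bounded coefficients, of the $q$ vectors $(v_{ij}u_{it}/\nu)_{i\in U}$. Given $\mathcal T$, each of them has independent coordinates of size $O(1/n)$. Separating mean and variance and summing over $j$, we obtain
$$\mathbb E\big(\|(I-\Pi)H_{UU}\|_F^2\mid\mathcal T\big)\le\frac Cn\Big\{\sum_{i\in U}|\mu_i|^2+\operatorname{tr}(I-\Pi)\Big\}=o_p(1). \tag{5.8}$$
Thus $\|\Pi H_{UU}\Pi-H_{UU}\|_F=o_p(1)$.

*The expansion.* Put $X=(A-P^u)/\sqrt\nu$. Let $M$ be $\Pi P^u_{UU}\Pi/\sqrt\nu$ with its diagonal blocks deleted. By (5.7), $\|M\|_F\le C$ whp. Given $u$ and $\mathcal T$, Lemma 2(b) applies on $U$ and gives
$$\nu^{-k/2}\operatorname{cyc}_k(\Pi A_{UU}\Pi)=\operatorname{cyc}^*_k(X_{UU})+\operatorname{cyc}_k(M)+o_p(1).$$
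By (5.2), $\operatorname{cyc}^*_k(X)-\operatorname{cyc}^*_k(X_{UU})$ has second moment $O(1/\omega)$.

The map $\operatorname{cyc}_k$ ignores diagonal blocks. It is Lipschitz on Frobenius-bounded sets, because $\operatorname{tr}(|B_1|\cdots|B_k|)\le\prod_j\|B_j\|_F$ for any matrices $B_j$. So (5.7) and (5.8) give $\operatorname{cyc}_k(M)=\operatorname{cyc}_k(H_{UU})+o_p(1)$. The last cycle sum differs from $\operatorname{cyc}^*_k(H)$ by $o(n^k)$ terms of size $O(n^{-k})$.

Since $\mathbb Eu_iu_i^\top=I$, the mean of $\operatorname{cyc}^*_k(H)$ is $\tau_k\operatorname{tr}\Lambda^k+O(1/n)$. Its variance is $O(1/n)$, because terms on disjoint node sets are independent. Lemma 2(a) applies to $X$ given $u$, with $W_{ij}=v_{ij}/\nu+o(1/n)$ uniformly in $u$. Together with Lemma 4(a) and (2.1), this proves all the assertions. ∎

### 5.4 Proof of Theorem 2

*Size and attained power.* By (5.1) with $b=2Ld$, whp $\|A^\circ-P^*\|\le C_1\sqrt d$ whenever the true matrix $P^*$ has entries at most $2L\rho$. So the second clause of (2.5) fails whp on $\mathcal M_n$ and holds whp on $\mathcal A_n(2C_1)$.

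Pass to a subsequence on which all the $\tau_k$ converge. By Theorem 1, $T_n\rightsquigarrow N(0,1)$ under $P$, and $T_n\rightsquigarrow N(\sigma_K,1)$ under the hidden bisection. This proves (i) and the first statements of (ii) and (iii).

*The power envelope.* Only $|\lambda|<1$ needs proof. Write $\sigma=\sigma_\infty(\lambda)$, which converges along the subsequence by (2.1). Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation under $P$ and under the hidden bisection. The likelihood ratio is
$$\mathcal L=\mathbb E_u\prod_{i<j}\{1+\lambda\nu^{-1/2}u_iu_j(A_{ij}-p_{ij})\}.$$
The coordinatewise product of two independent uniform sign vectors is again uniform. Hence
$$\mathbb E_0\mathcal L^2=\mathbb E_u\prod_{i<j}(1+\lambda^2v_{ij}u_iu_j/\nu)=\sum_{G}\prod_{\{i,j\}\in G}\frac{\lambda^2v_{ij}}\nu,$$
where $G$ ranges over edge sets in which every degree is even. Each such set is an edge-disjoint union of cycles, and all weights are nonnegative. Therefore
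$$\mathbb E_0\mathcal L^2\le\prod_{\text{cycles }\mathcal C}\Big(1+\prod_{\{i,j\}\in\mathcal C}\frac{\lambda^2v_{ij}}{\nu}\Big)\le e^{\sigma^2}. \tag{5.9}$$

Let $Y_n=\sum_{k=3}^K\lambda^kZ_k/(2k)$. Its limit is $N(0,\sigma_K^2)$ under the null and $N(\sigma_K^2,\sigma_K^2)$ under the alternative. For $f(y)=\min(e^{y-\sigma_K^2/2},B)$,
$$\mathbb E_0\{\mathcal L-f(Y_n)\}^2\le e^{\sigma^2}-2\mathbb E_1f(Y_n)+\mathbb E_0f(Y_n)^2 .$$
Let $n\to\infty$ and then $B\to\infty$. The right side tends to $e^{\sigma^2}-e^{\sigma_K^2}$, which vanishes as $K\to\infty$. So for $t>0$ and $\xi\sim N(0,1)$, we have $\mathbb E_0(\mathcal L-t)_+\to\mathbb E(e^{\sigma\xi-\sigma^2/2}-t)_+$.

Every test $\psi$ satisfies $\mathbb E_1\psi\le t\,\mathbb E_0\psi+\mathbb E_0(\mathcal L-t)_+$. Taking $t=e^{\sigma c_\alpha-\sigma^2/2}$ bounds its limiting power by $\Phi(\sigma-c_\alpha)$. This proves (iii).

For the converse in (ii), we must show that no other kernel and positions come close to $P^u$.

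**Lemma 5.** *Under Assumption 2, a hidden bisection of any $P\in\mathcal P_n$ satisfies $\operatorname{dist}(P^u,\mathcal P_n)=|\lambda|\sqrt\nu-o_p(\sqrt d)$.*

*Proof.* Put $\Delta=P^u-P$, so that $\|\Delta\|=|\lambda|\sqrt\nu$. Partition all the nodes into at most $2N$ cells of size at most $m$, on which the true positions have diameter at most $h=CN^{-1/r}$. By (2.3), $h^{2s}=o(1/d)$.

In this proof, let $\Pi_a$ remove the polynomials in $x_i$ of degree less than $s$. Taylor's formula gives $\|\Pi\Omega\Pi\|_F^2\le Cd^2h^{2s}=o(d)$. This projection is deterministic, and $\operatorname{tr}(I-\Pi)\le CN$. So the calculation (5.8), with $\mu_i=0$, gives $\|\Delta-\Pi\Delta\Pi\|_F=o_p(\sqrt d)$.

The remaining estimates are deterministic. They are uniform over $P'\in\mathcal P_n$ with $\|P^u-P'\|\le|\lambda|\sqrt\nu$, which are the only matrices we need to consider. Let $\kappa'$, $x'_i$ and $\Omega'$ belong to such a $P'$. Then $\|\Omega-\Omega'\|\le C\sqrt d$.

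Partition $\mathcal X$ into a fixed number of small pieces, and group the nodes by the piece containing $x'_j$. Let $Q'$ project $\mathbb R^n$, with the normalized norm, onto the vectors that are constant on groups. Put
$$\varphi'(x)=Q'(\kappa'(x,x'_j))_j,\qquad \zeta(x)=Q'(\kappa(x,x_j))_j,\qquad z_i=\zeta(x_i),\qquad e_i=z_i-\varphi'(x'_i).$$
Both maps have bounded $C^s$ norm. If the pieces are small enough, the equicontinuity of (5.5) gives $|\varphi'(x)-\varphi'(y)|\ge|x-y|/(2L)$. Moreover,
$$n^{-1}\sum_i|e_i|^2=d^{-2}\|(\Omega-\Omega')Q'\|_F^2\le d^{-2}\operatorname{rank}(Q')\,\|\Omega-\Omega'\|^2\le C/d .$$

Discard the cells that contain a node with $|e_i|>m/\sqrt d$. They cover at most $Cn/m$ nodes. Let $\Pi^\circ$ be $\Pi$ with those blocks set to zero.

Apply Lemma 3 to $(\kappa',x',\varphi')$ on the remaining cells, where the $z_i$ have diameter at most $Ch$. Each function $g_{a\beta}\circ\zeta$ has bounded $C^s$ norm, so $|\Pi_a(g_{a\beta}(z_i))_{i\in a}|^2\le C|a|h^{2s}$. Hence $B_1=o(1/d)$ and $B_2=O(m^2/d)$, and therefore $\|\Pi^\circ\Omega'\Pi^\circ\|_F^2=o(d)$.

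Deleting $Cn/m$ rows and columns changes $\Delta$ by $O(\sqrt{d/m})$ in Frobenius norm. The diagonals of $\Omega$ and $\Omega'$ have bounded spectral norm. Combining these bounds,
$$\|P^u-P'\|\ge\|\Pi^\circ(\Delta+P-P')\Pi^\circ\|\ge\|\Delta\|-o_p(\sqrt d).\qquad∎$$

To finish (ii), take any $P\in\mathcal M_n$. By (2.1), there is a fixed $\lambda>0$ with $\Phi(\sigma_\infty(\lambda)-c_\alpha)\le\alpha'$. By (iii), the power of any level-$\alpha$ test at $P^u$, averaged over $u$, is at most $\alpha'+o(1)$. By Lemma 5, whp $P^u\in\mathcal A_n(b)$ with $b=\lambda/(2L^{3/2})$. So the power is at most $\alpha'+o(1)$ at some member of $\mathcal A_n(b)$. ∎

### 5.5 Proof of Theorem 3

In both constructions, the null kernel $\kappa_0$ takes values in $[1/4,3/4]$. So Assumption 1(iii) holds for $P$ and for $P^u$. Put $g=\kappa_0(1-\rho\kappa_0)\ge1/16$ and $\eta=\lambda/\sqrt\nu$. Then $|\eta|\asymp d^{-1/2}$.

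*Case $s>1$ and $d\ge cn^{2s/r}$.* Take $\kappa_0(x,y)=1/2+x^\top y/(4r)$. Place the positions on a grid with spacing $h\asymp n^{-1/r}$, so that $n^{-1}\sum_jx_jx_j^\top\succeq cI$. Let $\psi$ be smooth and supported in the ball of radius $1/2$, with $\psi(0)=1$. Define
$$f(x)=\sum_iu_i\psi\{(x-x_i)/h\},\qquad \kappa_u(x,y)=\kappa_0(x,y)+\eta\,g(x,y)f(x)f(y).$$
This kernel generates $P^u$ at the same positions. The perturbation has $C^s$ norm at most $C|\eta|h^{-s}=O(1)$. Its Lipschitz constant is at most $C|\eta|/h=o(1)$. Thus conditions (i) and (ii) hold for large $L$.

*Case $s\le1$.* Write $x=(t,y)$ with $t\in[-1,1]$, and take $\kappa_0(x,x')=1/2+(t+t'+y^\top y')/(8r)$. Let $x_i=(0,y_i)$, with the $y_i$ spread evenly over $\{\pm1\}^{r-1}$. Then $P\in\mathcal P_n$. Write $g(y,y')$ for the value of $g$ at $t=t'=0$.

Let $f(t)$ be $t/|\eta|$ truncated to $[-1,1]$, and put $\theta(t)=t-|\eta|f(t)$. Define
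$$\kappa_1(x,x')=\kappa_0\big((\theta(t),y),(\theta(t'),y')\big)+\eta\,g(y,y')f(t)f(t').$$
This kernel has bounded Lipschitz norm, and hence bounded $C^s$ norm. It generates $P^u$ at the positions $x_j^u=(|\eta|u_j,y_j)$. The difference $\kappa_1(x,x^u_j)-\kappa_1(x',x^u_j)$ equals
$$\frac{\theta(t)-\theta(t')+(y-y')^\top y_j}{8r}+\eta\{f(t)-f(t')\}\,g(y,y_j)u_j+O(|\eta||y-y'|).$$
Whp the $u_j$ sum to $o(n)$ over the nodes at each point of $\{\pm1\}^{r-1}$. The empirical second-moment matrix of $(1,y_j,g(y,y_j)u_j)$ is then bounded below, uniformly in $y$. Since $t=\theta(t)+|\eta|f(t)$, condition (ii) follows.

In both cases $P^u\in\mathcal P_n$ whp, which bounds the power of every valid test. A test that knows $P$ can use $\nu^{-k/2}\operatorname{cyc}_k^*(A-P)$ and $\tau_k$ in place of $Z_k$ and $\hat\tau_k$. Apply Lemma 2 with singleton cells, $\Pi=I$ and $M=H$. It shows that these statistics have the limits of Theorem 1 without any smoothness condition. ∎

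### 5.6 Proof of Theorem 4

By Lemma 4(c), the fraction of nodes with $|e_i|>1/(4\omega)$ is $O_p(\omega^5/d)=o_p(\omega^{-r})$. For any two other nodes, Lemma 4(b) gives whp
$$|x_i-x_j|\le c/\omega\ \Longrightarrow\ |z_i-z_j|\le1/\omega\ \Longrightarrow\ |x_i-x_j|\le C/\omega .$$
So (3.1) gives $F_n\le C\omega^{-r}$ whp. Partition $\mathcal X$ into $O(\omega^r)$ pieces of diameter $c/\omega$. The Cauchy–Schwarz inequality then gives $F_n\ge c\omega^{-r}$ whp. Hence $\hat r=r$ whp.

Now pass to a subsequence on which the $\tau_k$ converge. By Theorem 1, the ratios $Z_{2k}/\hat\tau_{2k}$ converge jointly to $\sum_t\lambda_t^{2k}+2\sqrt{k/\tau_{2k}}\,\xi_k$, with independent standard normal $\xi_k$. So $\hat G_K$ converges in distribution to the degree-$K$ Taylor polynomial $G_K$ of
$$G(w)=\prod_{t=1}^q(1-\lambda_t^2w)e^{\lambda_t^2w}\cdot\exp\Big\{-\sum_{k\ge2}\frac{2\xi_kw^k}{\sqrt{k\tau_{2k}}}\Big\}.$$
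Since $\tau_{2k}\ge1$, this function is almost surely analytic in the unit disc. Its zeros there are exactly the numbers $\lambda_t^{-2}$ with $|\lambda_t|>1$.

Put $R_0=1/(1+\delta)$, fix $R_1\in(R_0,1)$, and let $D=2\sum_k|\xi_k|R_1^k<\infty$. We have $|G|\le Ce^D$ on $|w|=R_1$ and $|G|\ge ce^{-D}$ on $|w|=R_0$. Cauchy's estimate gives $|G-G_K|\le Ce^D(R_0/R_1)^K$ on the smaller circle.

By Rouché's theorem, $G_K$ has the required number of zeros inside that circle, and none on it, with probability tending to one as $K\to\infty$. This bound does not depend on the subsequence. The property is open in the coefficients, so the portmanteau theorem transfers it to $\hat G_K$.

Finally, let $|\lambda|<1$. By (5.9) and the Cauchy–Schwarz inequality, an event whose probability vanishes under $P$ also has vanishing probability under the hidden bisection. An estimator that returns zero whp under $P$ therefore does the same under the alternative. ∎
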